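# A Short and Elementary Proof of the Convergence Bound for Kernel Mixture Proportion Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the convergence theorem of Yu, Liu, Gong, Batmanghelich and Tao for mixture proportion estimation. By treating the errors of all the empirical kernel means as a single vector, we obtain a proof (1) that needs only convexity and the triangle, Cauchy–Schwarz and Markov inequalities, (2) that recovers the published constant, and (3) that removes the first term of the bound at every confidence level of at least 50%. A second short argument covers the lower confidence levels, except when the confidence is below 1% and there are also exponentially many components. Some exception is unavoidable: we show that the published statement is false in general in that region.

## 1. Introduction

Mixture proportion estimation (MPE) asks for the weights with which several distributions enter a mixture. Flip rates under label noise and class priors in semi-supervised learning can both be obtained from such weights. When the mixture and each of its $c$ components have been sampled, Yu et al. [8] estimate the weights by minimizing the empirical version of a squared maximum mean discrepancy (MMD), denoted by $D$.

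Their main result [8, Theorem 3] concerns a feature map bounded by $r$, a mixture sample of size $n$, and component samples of sizes $n_1,\dots,n_c$ with minimum $n_0$. It asserts that, with probability at least $1-\delta$,

$$
D(\hat\lambda)-D(\lambda^*)\le 8\sqrt2\,r^2\sqrt{\Big(\frac1{\sqrt n}+\frac1{\sqrt{n_0}}\Big)+\sqrt{\frac12\Big(\frac1n+\sum_{i=1}^c\frac1{n_i}\Big)\log\frac1\delta}}\,. \tag{1}
$$

The usual route to a bound of this form takes a supremum over all weights, concentrates it by McDiarmid's inequality, and bounds its mean by symmetrization. None of these steps is needed. The quantity $\sqrt{D(\hat\lambda)}$ is at most a constant times the length of one sum of independent vectors, and the tail of that length follows from a few lines of convexity.

Section 3 carries this out and proves a strengthening of (1) for all $\delta\le1/2$, all $c$ and all sample sizes. Since [8] states (1) for every $\delta$, Section 4 treats the remaining values. There we prove (1) unless

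$$
\delta>0.99\quad\text{and}\quad c>\max\{100,\ e^{\sqrt{n_0}/2}\}. \tag{2}
$$

We do not prove (1) in the region (2). Instead, we give a counterexample there that satisfies all the hypotheses of [8]. Replacing $\log(1/\delta)$ by $\log(2/\delta)$ makes the statement true without exception.

## 2. Related Work

### 2.1. Mixture proportion and class ratio estimation

Ramaswamy et al. [7] used kernel mean embeddings for MPE when only one component is sampled. With all components sampled, Iyer et al. [4] bounded the error of the MMD estimate of the weights in terms of an empirical eigenvalue. Yu et al. [8] gave the data-independent bound (1) on the objective. Their proof is placed in a supplement, which we neither use nor examine here.

The closest later work is that of Dussap et al. [3], who view the estimator as a projection onto a convex hull and sharpen the bound of [4]. Our analysis differs in two respects. First, they bound $\|\hat\lambda-\lambda^*\|$ with an empirical eigenvalue and a factor involving $\log(c/\delta)$, whereas our target is (1) with its stated constant. Second, our main proof makes a single tail estimate for all the samples together, with no union bound, projection or spectral argument. Parametric rates for this estimator are already in [3, 4], and we claim no new rate. We use the projection viewpoint only in Section 4.

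### 2.2. Minimum distance estimation and vector concentration

Applying the triangle inequality to the unsquared MMD is the standard argument for minimum distance estimators. See Briol et al. [1] and Chérief-Abdellatif and Alquier [2].

Lemma 1 below, including the use of $\cosh$, is due to Pinelis [6, Theorem 3.5]. The comparison with a chord in its proof appears, for a larger class of functions, in Juškevičius and Šileikis [5, Lemma 6]. For $\cosh$, the required convexity can be read off the power series, so we include the whole proof. Our contribution is the direct reduction of (1) to this estimate, together with the analysis of the range of $\delta$.

## 3. MPE with a Single Error Vector

### 3.1. MPE model

We work in the setting of [8]. Let $P_1,\dots,P_c$, with $c\ge2$, be distributions on a compact metric space $\mathcal X$. Let $\Delta$ be the probability simplex in $\mathbb R^c$. The mixture is

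$$
P_0=\sum_{i=1}^c\lambda_i^*P_i,\qquad \lambda^*\in\Delta .
$$

Put $N_0=n$ and $N_i=n_i$ for $i\ge1$. For $0\le i\le c$ we observe $x^i_1,\dots,x^i_{N_i}\sim P_i$, and all observations are independent.

Let $\psi:\mathcal X\to\mathcal H$ be the (strongly measurable) feature map of the kernel, with $\|\psi(x)\|\le r$. Define

$$
\mu_i=\mathbb E_{X\sim P_i}\psi(X),\qquad \hat\mu_i=\frac1{N_i}\sum_{j=1}^{N_i}\psi(x^i_j),\qquad e_i=\hat\mu_i-\mu_i,
$$

$$
D(\lambda)=\Big\|\mu_0-\sum_{i=1}^c\lambda_i\mu_i\Big\|^2,\qquad 
\hat D(\lambda)=\Big\|\hat\mu_0-\sum_{i=1}^c\lambda_i\hat\mu_i\Big\|^2 .
$$

The estimate $\hat\lambda$ is any minimizer of $\hat D$ on $\Delta$. Note that $D(\lambda^*)=\min_\Delta D=0$, and that $D\le4r^2$ on $\Delta$.

Yu et al. also assume that the kernel is characteristic and that the components are linearly independent. These assumptions make $\lambda^*$ identifiable, but our bounds do not need them.

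The claim is empty for $\delta\ge1$, so let $0<\delta<1$ and write

$$
V=\sum_{i=0}^c\frac1{N_i},\qquad a=\frac1{\sqrt n}+\frac1{\sqrt{n_0}},\qquad s=\sqrt{\frac V2\log\frac1\delta}.
$$

In this notation, (1) reads $D(\hat\lambda)\le8\sqrt2\,r^2\sqrt{a+s}$.

### 3.2. Theoretical analysis

**Lemma 1** (Pinelis). *Let $S$ be a finite sum of independent mean-zero random vectors $\xi_j$ in a real Hilbert space, with $\|\xi_j\|\le b_j$ and $\sigma^2=\sum_jb_j^2>0$. Then, for $t>0$,*

$$
\Pr(\|S\|>t)\le2e^{-t^2/(2\sigma^2)}.
$$

*Proof.* The function $\varphi(y)=\cosh\sqrt y=\sum_{k\ge0}y^k/(2k)!$ is increasing and convex on $[0,\infty)$. Fix a vector $v$, and let $\xi$ have mean zero with $\|\xi\|\le b$. Then

$$
\|v+\xi\|^2\le Y:=\|v\|^2+2\langle v,\xi\rangle+b^2 .
$$

The variable $Y$ lies in $[(\|v\|-b)^2,(\|v\|+b)^2]$, and its mean is the midpoint of this interval. Bounding $\varphi$ by its chord over the interval gives

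$$
\mathbb E\cosh\|v+\xi\|\le\frac{\cosh(\|v\|-b)+\cosh(\|v\|+b)}2=\cosh\|v\|\,\cosh b\le e^{b^2/2}\cosh\|v\| .
$$

For $\theta>0$, apply this to each $\theta\xi_j$ in turn, conditionally on the earlier summands. We get $\mathbb E\cosh(\theta\|S\|)\le e^{\theta^2\sigma^2/2}$. Since $\cosh(\theta t)\ge e^{\theta t}/2$, Markov's inequality with $\theta=t/\sigma^2$ finishes the proof. □

We now come to the main result.

**Theorem 1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
D(\hat\lambda)-D(\lambda^*)\le64\,r^2\,V\log\frac2\delta . \tag{3}
$$

*If $\delta\le1/2$, then on the same event $D(\hat\lambda)-D(\lambda^*)\le8\sqrt2\,r^2\sqrt s$. In particular, (1) holds.*

*Proof.* Rescale $\psi$ so that $r=1$. Let $\mathbf e=(e_0,\dots,e_c)\in\mathcal H^{c+1}$, so that $\|\mathbf e\|^2=\sum_i\|e_i\|^2$. For $\lambda\in\Delta$, the triangle and Cauchy–Schwarz inequalities give

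$$
\Big|\sqrt{\hat D(\lambda)}-\sqrt{D(\lambda)}\Big|\le\|e_0\|+\sum_{i=1}^c\lambda_i\|e_i\|\le\sqrt2\,\|\mathbf e\| .
$$

Use this at $\hat\lambda$ and at $\lambda^*$. Since $\hat D(\hat\lambda)\le\hat D(\lambda^*)$ and $D(\lambda^*)=0$, we obtain $D(\hat\lambda)\le8\|\mathbf e\|^2$.

The vector $\mathbf e$ is a sum of independent mean-zero vectors, one for each observation: $x^i_j$ contributes $(\psi(x^i_j)-\mu_i)/N_i$ in coordinate $i$ and zero elsewhere. This contribution has norm at most $2/N_i$, so Lemma 1 applies with $\sigma^2=4V$. Hence $\|\mathbf e\|^2\le8V\log(2/\delta)$ with probability at least $1-\delta$, which proves (3).

If $\delta\le1/2$, then $\log(2/\delta)\le2\log(1/\delta)$, and (3) gives $D(\hat\lambda)\le256s^2$. Since also $D(\hat\lambda)\le4$,

$$
D(\hat\lambda)\le4^{3/4}(256s^2)^{1/4}=8\sqrt2\,\sqrt s. \qquad\square
$$

**Remark 1.** The fourth-root rate in (1) enters only in the last line, where (3) is interpolated with the trivial bound. For fixed $c$ and $\delta$, the bound (3) itself has order $1/\min(n,n_0)$.

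**Remark 2.** The same interpolation, applied directly to (3), gives $D(\hat\lambda)\le8r^2\,(V\log(2/\delta))^{1/4}$. Thus (1), with $\log(2/\delta)$ in place of $\log(1/\delta)$, holds for all $\delta\in(0,1)$ and all $c$.

## 4. Low Confidence Levels

This section is needed only if (1) is to be used, exactly as printed, with confidence below 50%.

### 4.1. Validity of the bound

**Theorem 2.** *The bound (1) holds with probability at least $1-\delta$ if $\delta\le0.99$, or if $c\le100$, or if $c\le e^{\sqrt{n_0}/2}$.*

*Proof.* Take $r=1$, and put $u=a+s$ and $L=\log(1/\delta)$. If $u\ge1/8$, then (1) follows from $D\le4$. So assume $u<1/8$. Then every $N_i$ exceeds $64$, and $s\ge8s^2=4VL$.

Let $M=\max_{0\le i\le c}\|e_i\|$. The point $p=\sum_{i\ge1}\hat\lambda_i\hat\mu_i-\mu_0$ is the nearest point to $e_0$ in the convex set $\{\sum_{i\ge1}\lambda_i\hat\mu_i-\mu_0:\lambda\in\Delta\}$. This set contains $q=\sum_{i\ge1}\lambda_i^*e_i$, so $\langle p-e_0,p-q\rangle\le0$. Equivalently,

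$$
\|p\|^2+\|p-e_0-q\|^2\le\|e_0\|^2+\|q\|^2 .
$$

Thus $\|p\|\le\sqrt2M$, and

$$
D(\hat\lambda)=\Big\|p-\sum_{i\ge1}\hat\lambda_ie_i\Big\|^2\le(1+\sqrt2)^2M^2\le6M^2 .
$$

If (1) fails, then $128u<D(\hat\lambda)^2\le4D(\hat\lambda)\le24M^2$, so $M^2>16u/3$.

Put $y_i=N_iV$. Then $y_i\ge1$, $\sum_{i=0}^c1/y_i=1$, and $N_iu\ge\sqrt{N_i}+4y_iL$. Applying Lemma 1 to each $e_i$, with $\sigma^2=4/N_i$, gives

$$
\Pr\big(\text{(1) fails}\big)\le\sum_{i=0}^c2e^{-2N_iu/3}\le\sum_{i=0}^cw_i\,\delta^{2y_i},
\qquad w_i:=2e^{-2\sqrt{N_i}/3}<2e^{-16/3}<\frac1{101}.
$$

In each of the three cases, the last sum is at most $\delta$.

- If $\delta\le0.99$, then $L\ge0.01$ and $\delta^{2y_i}\le\delta e^{-y_iL}\le100\,\delta/y_i$. Now use $\sum_i1/y_i=1$.
- If $c\le100$, then $\sum_iw_i\le1$, and $\delta^{2y_i}\le\delta$.
- If $c\le e^{\sqrt{n_0}/2}$, then $\sum_iw_i\le\frac1{101}+2e^{-\sqrt{n_0}/6}\le\frac1{101}+2e^{-4/3}<1$, and again $\delta^{2y_i}\le\delta$. □

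### 4.2. A counterexample

Among sufficiently many irrelevant components, one will almost certainly reproduce the mixture sample by chance. This rules out the unrestricted statement.

**Proposition 1.** *There exist a finite space, a characteristic kernel with $r=1$, linearly independent components, a mixture of them, sample sizes, and $\delta\in(0,1)$ with the following property: with probability greater than $\delta$, every minimizer $\hat\lambda$ violates (1).*

*Proof.* Fix $m=10^8$ and let $c\ge m$. Let $\mathcal X$ consist of a set $A$ of $m+1$ points and of further distinct points $z,z_2,\dots,z_c$. Use the kernel $k(x,x')=\mathbf 1\{x=x'\}$. It embeds each distribution as its probability vector, so it is characteristic, with $r=1$.

Let $P_0=P_1$ be uniform on $A$. For $i\ge2$, let $P_i$ put mass $1/2$ at $z$, mass $1/4$ at $z_i$, and mass $1/4$ uniformly on $A$. Only $P_i$ charges $z_i$, so $P_1,\dots,P_c$ are linearly independent. Choose

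$$
n=n_2=\dots=n_c=m,\qquad n_1=c,\qquad\delta=e^{-1/c}.
$$

Then $a=2/\sqrt m$ and $s^2=\frac12(\frac1m+\frac1{c^2})\le\frac1m$. The right side of (1) is therefore at most $8\sqrt2\sqrt{3\cdot10^{-4}}<1/4$.

Consider two events:

(i) the sample from $P_1$ contains every point of $A$;

(ii) for some $i\ge2$, the sample from $P_i$ coincides with the mixture sample.

Suppose both occur. By (ii), $\min_\Delta\hat D=0$, so every minimizer satisfies $\hat\mu_0=\sum_{i\ge1}\hat\lambda_i\hat\mu_i$. The mixture sample has only $m$ observations and so misses a point of $A$. By (i), this forces $\hat\lambda_1=0$. Hence $\sum_{i\ge1}\hat\lambda_iP_i$ has mass $1/2$ at $z$, where $P_0$ has none. It follows that $D(\hat\lambda)\ge1/4$, and (1) is violated.

The probability that (i) or (ii) fails is at most

$$
(m+1)\Big(1-\frac1{m+1}\Big)^{c}+\Big(1-(4m+4)^{-m}\Big)^{c-1}.
$$

With $m$ fixed, this decays exponentially in $c$, whereas $1-\delta\ge1/(2c)$. For large $c$, both events therefore occur with probability greater than $\delta$. □

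## 5. Conclusion

At every confidence level of at least 50%, the convergence bound of Yu et al. follows from the inequality $D(\hat\lambda)\le8\|\mathbf e\|^2$ and one elementary tail estimate for $\mathbf e$. The same tail estimate proves the bound as printed everywhere outside the region (2). Inside that region the bound can fail, and replacing $\log(1/\delta)$ by $\log(2/\delta)$ repairs it.
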